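\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\ph}{\varphi}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\title{On the Eigengaps of Over-parameterized Neural Networks:\\ A Sharp Transition in Sample Size and Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

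\begin{document}
\maketitle

\begin{abstract}
The training of a wide two-layer ReLU network is governed by a random Gram matrix, which Su and Yang analyze through the eigengaps of a limiting integral operator. For inputs uniform on the unit sphere of $\mathbb R^d$, that operator has one eigenvalue for each even degree of spherical harmonics. We determine where the gaps between these eigenvalues close in the Gram matrix itself, for $n$ samples, width $m$ and fixed $d\ge3$.

Sample size and width act through one number $\nu$, given by $1/\nu=1/n+2/((d-1)m)$. The gaps close at the degree $\ell_*=(2d^2(d-2)!\,\nu/\pi^2)^{1/d}$. At degree $\kappa^{2/d}\ell_*$, the surviving fraction of the gap tends to $\frac2\pi(\arccos\kappa-\kappa\sqrt{1-\kappa^2})$ if $\kappa<1$, and to zero if $\kappa\ge1$. For $\kappa<1$, a harmonic target of that degree keeps the fraction $1-\kappa^2/3$ of its energy in its own empirical eigenspace, so two thirds remain when the gaps close. Far above $\ell_*$ its energy follows a Cauchy law. The same laws hold for kernel matrices of all dot-product kernels with regular polynomial eigenvalue decay.
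\end{abstract}

\section{Introduction}
When a two-layer ReLU network is wide, each step of gradient descent (GD) approximately multiplies the vector of prediction errors by $\bm I-\eta\bm H$. Here $\bm H$ is the Gram matrix of the gradients at initialization \cite{DZPS19}. Su and Yang \cite{SY19} compare $\bm H$ with an integral operator $L_\cK$. They obtain a convergence rate independent of the sample size for targets that lie in finitely many eigenspaces of $L_\cK$.

For uniform inputs on the sphere, the spectrum of $L_\cK$ is a staircase whose flat steps are indexed by the degree $\ell$ of spherical harmonics. The convergence theorem of \cite{SY19} is stated in terms of the drop between two steps. It requires $n$ to exceed the inverse square of that drop, which means $\ell\lesssim n^{1/(2d+2)}$. Their Figure 1(b) plots an empirical spectrum against the staircase. This suggests a question: \emph{at which step does the staircase disappear from $\bm H$, and how does the answer depend on the sample size and on the width?}

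\paragraph{Contributions}
We show that there is a phase transition, and we compute it exactly.
\begin{itemize}
\item Theorem \ref{thm:gap} gives the limiting size of every gap up to any constant multiple of the critical degree $\ell_*$. It identifies $\ell_*$ together with its leading constant.
\item Corollary \ref{cor:width} gives the exchange rate between neurons and data. One independently drawn neuron counts as $d-1$ samples. The network has the critical degree of the infinite-width kernel if and only if $m/n\to\infty$.
\item Theorems \ref{thm:law} and \ref{thm:overlap} give the shape and the drift of each step, and the distribution of any harmonic target over the empirical eigenvectors. Theorem \ref{thm:law} reaches the degree $\nu^{1/(d-1)-\gamma}$ for every $\gamma>0$. This exponent cannot be increased, since the rank of $\bm H$ is exhausted at a degree of order $\nu^{1/(d-1)}$.
\end{itemize}
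In passing, Proposition \ref{prop:relu} settles the ordering of the eigenvalues of the kernel with bias, which was left open in \cite[Section 5]{SY19}.

\paragraph{Notations}
Let $\rho$ be the uniform distribution on the unit sphere of $\mathbb R^d$, with $d\ge3$ fixed. The space $\cH_k$ of spherical harmonics of degree $k$ has dimension $N_k=\frac{2k^{d-2}}{(d-2)!}(1+O(1/k))$ and a real orthonormal basis $(Y_{k,j})_j$. We write $\|\cdot\|$ for the Euclidean and spectral norms. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n,m,\ell$.

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-\infty})$, that is, $O(n^{-C})$ for every $C$. We write $X\prec Y$ or $X=O_\prec(Y)$ if, for every $c>0$, $\|X\|\le n^cY$ w.o.p.

\section{Related Work}
Koltchinskii and Gin\'e \cite{KG00} found the fluctuations of a fixed group of eigenvalues of a kernel matrix. The bounds of \cite{RBV10}, on which \cite{SY19} relies, compare an absolute error $n^{-1/2}$ with the gap. Relative bounds \cite{Bra06,JW18} reach much further into the spectrum. The strongest results of this kind that we know are the weighted expansions of Wahl \cite{Wah19}, developed for kernel matrices by Stankewitz and Wahl \cite{SW26}.

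These works give sufficient conditions for a perturbation to be small, and the transition lies outside that regime. The weighted norm that must be below $1/4$ in \cite[Theorem 3]{Wah19} has second moment $\gtrsim\kappa^2\log\ell$ in our problem, as one sees by testing it on one eigenfunction. We do borrow its weighting for our a priori bound.

The closest question was raised by Bogomolny, Bohigas and Schmit \cite{BBS03} for distance matrices on spheres. They observed near-degenerate multiplets and argued heuristically that these occur only among the first $\sqrt n$ eigenvalues. Section \ref{sec:app} shows that for $d\ge3$ they persist for order $n^{1-1/d}$ eigenvalues. The population spectra of ReLU kernels are studied in \cite{Bac17,BM19,CFW19}. Limiting spectra of kernel matrices are known when $d$ grows as a power of $n$ \cite{LY22}. In that regime different degrees live on different scales.

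Our limiting equation is Pastur's equation \cite{Pas72} for an arithmetic progression of levels, and we analyze it by Biane's method \cite{Bia97}. It appears in physics as the self-consistent Born approximation for Landau levels \cite{And74}. Exact separation of eigenvalue clusters is known for matrices built from independent entries \cite{BS99,CDFF11}. Those theorems do not apply here, because the order $\ell^{d-1}$ features of one sample are functions of only $d-1$ random numbers.

Three further ideas in the proofs come from earlier work. Black, Drogin and Hern\'andez \cite{BDH25} obtain concentration of a resolvent from $L^4$ bounds in the Anderson model. Haagerup and Thorbj\o rnsen \cite{HT05} exclude outliers by bounding their expected number. Bai and Silverstein \cite{BS99} count eigenvalues by increasing the sample size.

\section{Problem Setup and Preliminaries}
\paragraph{Gram matrices}
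The inputs $x_1,\dots,x_n$ are i.i.d.\ from $\rho$. In the initialization of \cite{SY19}, the $m$ neurons form $m/2$ pairs with equal weights. The directions $w_1,\dots,w_{m/2}$ of these weights are i.i.d.\ from $\rho$ and independent of the inputs. Thus
\[
\bm H_{ii'}=\frac{2\langle x_i,x_{i'}\rangle}{nm}\sum_{j=1}^{m/2}\mathbf 1_{\{\langle w_j,x_i\rangle>0\}}\mathbf 1_{\{\langle w_j,x_{i'}\rangle>0\}}.
\]
Averaging over the weights gives $\bm K_{ii'}=\cK(x_i,x_{i'})/n$, where
\begin{equation}\label{eq:relu}
\cK(x,x')=\frac{t(\pi-\arccos t)}{2\pi},\qquad t=\langle x,x'\rangle .
\end{equation}

\paragraph{Regular kernels}
The integral operator of a continuous positive semidefinite dot-product kernel acts on $\cH_k$ as a scalar $\beta_k\ge0$. Let $\cD=\{k:\beta_k>0\}$. We call the kernel \emph{regular}, with step $q\in\{1,2\}$ and exponent $\alpha>d-1$, if $\cD$ is eventually an arithmetic progression of step $q$ along which
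\begin{equation}\label{eq:reg}
\beta_{k+q}/\beta_k=1-q\alpha/k+O(k^{-2}).
\end{equation}
Then $\beta_k=ck^{-\alpha}(1+O(1/k))$ on $\cD$. The kernel \eqref{eq:relu} is regular with $q=2$ and $\alpha=d$; see Section \ref{sec:app}.

Throughout, $\ell\in\cD$ exceeds a constant depending on the kernel, so that $\beta_\ell>\beta_{\ell+q}$ are consecutive distinct eigenvalues. The drop between them follows the index
$m_\ell=\sum_{k\in\cD,\,k\le\ell}N_k$.

\paragraph{Effective sample size}
Fix a small $\gamma>0$. We treat two cases together.
\begin{itemize}
\item[(H)] $\bm G=\bm H$, with $n^\gamma\le m\le n^{1/\gamma}$. Here $1/\nu=1/n+2/((d-1)m)$.
\item[(K)] $\bm G=\bm K$ for an arbitrary regular kernel. Here $\nu=n$.
\end{itemize}
Let $\tilde\lambda_1\ge\tilde\lambda_2\ge\cdots$ be the eigenvalues of $\bm G$, with orthonormal eigenvectors $\bm v_i$. Put
\[
\Delta=\frac{q\alpha}{\ell},\qquad s_\ell=\frac{N_\ell}{\nu\Delta^2},\qquad \kappa_\ell=\pi\sqrt{s_\ell},\qquad
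\ell_*=\Big(\frac{q^2\alpha^2(d-2)!}{2\pi^2}\,\nu\Big)^{1/d}.
\]
To first order $\Delta$ is the relative gap at degree $\ell$, and $\kappa_\ell^2=(\ell/\ell_*)^d(1+O(1/\ell))$.

\paragraph{Limiting measures}
For $s\ge0$ and $\Im u>0$, let $\omega_s(u)$ be the solution in the upper half-plane of
\begin{equation}\label{eq:cot}
u=F_s(\omega):=\omega+\pi s\cot\pi\omega .
\end{equation}
Define a probability measure $\mu_s$ by $\int(u-t)^{-1}\mu_s(dt)=1/\omega_s(u)$, and let $\bar\mu_s$ be the sum of its integer translates. Appendix \ref{app:limit} justifies these definitions.

\section{Main Results}
Section \ref{sec:gaps} locates the transition. Section \ref{sec:laws} describes the eigenvalues and eigenvectors on both sides of it.

\subsection{Closing of the eigengaps}\label{sec:gaps}
Define
\[
g(\kappa)=\frac2\pi\Big(\arccos\kappa-\kappa\sqrt{1-\kappa^2}\Big)\quad(0\le\kappa<1),\qquad g(\kappa)=0\quad(\kappa\ge1).
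\]

\begin{theorem}[Gap profile]\label{thm:gap}
In cases (H) and (K), for all fixed $c,C>0$, with overwhelming probability
\[
\max_{\ell\le C\ell_*}\left|\frac{\tilde\lambda_{m_\ell}-\tilde\lambda_{m_\ell+1}}{\beta_\ell-\beta_{\ell+q}}-g(\kappa_\ell)\right|\le c .
\]
\end{theorem}

The proof is in Appendix \ref{app:gap}. The theorem concerns two specific consecutive eigenvalues. Below the transition, no eigenvalue of a cluster strays into a gap or crosses to another cluster.

Treating each step in isolation would give semicircles of radius $2\kappa/\pi$ in units of the gap, and these touch at $\kappa=\pi/4$. Repulsion between the steps keeps the gaps open until $\kappa=1$, where $g(\kappa)\asymp(1-\kappa)^{3/2}$.

\begin{corollary}[Sample size and width]\label{cor:width}
In case (H), let $\ell\to\infty$ and suppose that
\[
\frac{\pi^2\ell^d}{2d^2(d-2)!}\Big(\frac1n+\frac{2}{(d-1)m}\Big)
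\]
has a finite limit. The gap of $\bm H$ after degree $\ell$ retains a positive fraction of its population value if and only if this limit is below $1$. The ratio of the critical degrees of $\bm H$ and $\bm K$ is $\big(1+\frac{2n}{(d-1)m}\big)^{-1/d}$.
\end{corollary}

The factor is $d-1$ rather than $d$ because, at high degree, the radial component of a neuron's gradient is negligible.

\subsection{Limit laws for eigenvalues and targets}\label{sec:laws}
Consider a sequence of degrees with
\begin{equation}\label{eq:range}
\nu^\gamma\le\ell\le\nu^{1/(d-1)-\gamma}.
\end{equation}
Let $f^*\in\cH_\ell$ be any deterministic target of unit $L^2(\rho)$ norm, and let $\bm y=(f^*(x_i))_i$. Put
\[
t_i=\frac{\tilde\lambda_i/\beta_\ell-1}{\Delta},\qquad p_i=\frac{\langle\bm v_i,\bm y\rangle^2}{n},\qquad \xi=-\pi\cot\frac{\pi(d-1)}{\alpha}.
\]
Thus $t_i$ is the position of an eigenvalue in units of the gap, and $p_i$ is the energy of the labels along its eigenvector.

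\begin{theorem}[Limit laws]\label{thm:law}
In cases (H) and (K), under \eqref{eq:range}, the following limits hold in probability.
\begin{enumerate}
\item[(a)] If $s_\ell\to s<\infty$, then $N_\ell^{-1}\sum_i\delta_{t_i-s\xi}\to\bar\mu_s$ vaguely, and $\sum_ip_i\delta_{t_i-s\xi}\to\mu_s$ weakly.
\item[(b)] If $s_\ell\to\infty$, then $\sum_ip_i\delta_{(t_i-s_\ell\xi)/(\pi s_\ell)}$ converges weakly to the standard Cauchy law.
\end{enumerate}
\end{theorem}

Appendix \ref{app:law} contains the proof. For $\alpha=d$, the staircase drifts upward by $\kappa^2\cot(\pi/d)/\pi$ steps. At $d=10$ this is about $0.98$ steps at the transition. A cluster can therefore be intact while lying closer to another population eigenvalue than to its own.

\begin{theorem}[Energy in each eigenspace]\label{thm:overlap}
Assume in addition that $\kappa_\ell\to\kappa<1$. For a fixed integer $j$, let $k=\ell+qj$. Then, in probability,
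\[
\sum_{m_{k-q}<i\le m_k}p_i\ \longrightarrow\
\begin{cases}1-\kappa^2/3,&j=0,\\ \kappa^2/(\pi j)^2,&j\ne0.\end{cases}
\]
\end{theorem}

This is proved together with Theorem \ref{thm:gap}.

\begin{remark}[Gradient descent]
In both parts of Theorem \ref{thm:law}, almost all the energy of $\bm y$ lies on eigenvalues $\beta_\ell(1+o(1))$. Hence, for $0<\eta\le1$ and $\eta t\beta_\ell\to\tau$, the linearized training error $\|(\bm I-\eta\bm H)^t\bm y\|^2/n$ tends to $e^{-2\tau}$. The transition ends the separation of the eigenspaces, but it leaves the leading-order learning speed unchanged.
\end{remark}

\begin{remark}[Scope]
For $\ell/\ell_*\to\infty$ we resolve the spectrum only on the scale of the Cauchy law, and we make no claim about individual gaps. All results concern the matrices at initialization, with $d$ fixed.
\end{remark}

\section{Application to ReLU Kernels and Distance Matrices}\label{sec:app}
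We now check regularity for both kernels of \cite{SY19} and for the kernel underlying \cite{BBS03}. Write $t=\langle x,x'\rangle$ and $v=(1+t)/2$.

\begin{proposition}\label{prop:relu}
The kernels \eqref{eq:relu} and $\arcsin t$ are regular with $(q,\alpha)=(2,d)$. The kernel with bias, $v(\pi-\arccos v)/\pi$, is regular with $(q,\alpha)=(1,d)$, and its eigenvalues satisfy $\beta_0>\beta_1>\beta_2>\cdots$.
\end{proposition}

\begin{proof}
For $p\in\{0,1\}$, let $c_k$ be the eigenvalues of the kernel $t^p\mathbf 1_{\{t>0\}}$. By \cite[Appendix D]{Bac17}, for $k>p$ they vanish exactly when $k-p$ is even, and otherwise $c_{k+2}/c_k=-(k-p)/(k+p+d)$. The case $p=0$ handles $\arcsin t$, because $\frac2\pi\arcsin t=\E_w[\operatorname{sgn}\langle w,x\rangle\operatorname{sgn}\langle w,x'\rangle]$.

For $p=1$, differentiate $\int[\langle w,x\rangle]_+Y_{k,j}(x)\,d\rho(x)=c_k\|w\|Y_{k,j}(w/\|w\|)$ in $w$. Let $\Lambda_k=k(k+d-2)$, and let $\nabla$ be the spherical gradient. We obtain the $L^2$ expansion
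\begin{equation}\label{eq:features}
x\mathbf 1_{\{\langle w,x\rangle>0\}}=\sum_{k,j}|c_k|\sqrt{1+\Lambda_k}\;Y_{k,j}(x)\Psi_{k,j}(w),\qquad
\Psi_{k,j}(w)=\pm\frac{Y_{k,j}(w)w+\nabla Y_{k,j}(w)}{\sqrt{1+\Lambda_k}},
\end{equation}
where the sign is that of $c_k$. The vector fields $\Psi_{k,j}$ are orthonormal. So \eqref{eq:relu} has eigenvalues $\beta_k=c_k^2(1+\Lambda_k)$, and $\beta_{k+2}/\beta_k=1-2d/k+O(k^{-2})$ for even $k$.

By Rodrigues' formula, for $p\ge0$ the eigenvalues $e_k(p)$ of $v^p$ satisfy $e_0(p)>0$ and
\[
e_{k+1}(p)=\frac{p-k}{p+k+d-1}\,e_k(p).
\]
The kernel with bias equals $v/2+v\arcsin(v)/\pi$. This is a power series with nonnegative coefficients, infinitely many of them positive. For integer $p$ we have $e_k(p)>e_{k+1}(p)$ when $k\le p$, and $e_k(p)=0$ when $k>p$. Strict monotonicity follows.

For any $J$, the same kernel is a combination of $(1-v)^{j+1/2}$, $0\le j<J$, plus a $C^J$ function. The coefficient at $j=0$ is nonzero. The $j$th term has eigenvalues $(-1)^ke_k(j+\frac12)$, which are of order $k^{-d-2j}$. Taking $J$ large gives $\beta_k=c|e_k(\frac12)|(1+O(k^{-2}))$, and hence \eqref{eq:reg}.
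\end{proof}

At infinite width, the bias therefore multiplies the critical degree by $4^{-1/d}$.

The matrix of geodesic distances is $\frac\pi2\bm 1\bm 1^\top-n\bm K$ for the kernel $\arcsin t$. A rank-one perturbation places at most one eigenvalue in each gap. By Theorem \ref{thm:gap}, the multiplets of \cite{BBS03} thus remain separated for $\ell\le(1-c)\ell_*$. These degrees account for order $n^{1-1/d}$ eigenvalues.

\newpage
\begin{center}\bf\Large Appendices\end{center}
\appendix

\section{The Limiting Measures}\label{app:limit}

\begin{lemma}\label{lem:limit}
Let $s\ge0$ and $\kappa=\pi\sqrt s$.
\begin{enumerate}
\item[(a)] Equation \eqref{eq:cot} has exactly one solution in the upper half-plane. It is analytic in $u$ and continuous in $(s,u)$. For $\Im u,\Im u'>0$,
\[
\Im\omega_s(u)\ge\Im u,\quad |\omega_s(u)-u|\le s\Big(\pi+\frac1{\Im u}\Big),\quad
|\omega_s(u')-\omega_s(u)|\le\frac{2\Im\omega_s(u)}{\Im u}|u'-u|.
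\]
\item[(b)] If $\kappa\ge1$, then $\bar\mu_s$ has support $\mathbb R$. If $\kappa<1$, its support is the union of the bands $\mathcal B_j=\{t:|t-j|\le(1-g(\kappa))/2\}$, $j\in\mathbb Z$. Between the bands, $\omega_s$ continues analytically, is real, and satisfies $|\sin\pi\omega_s|>\kappa$.
\item[(c)] If $\kappa<1$, then $\mu_s(\mathcal B_0)=1-\kappa^2/3$ and $\mu_s(\mathcal B_j)=s/j^2$ for $j\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $s=0$ is trivial, so let $s>0$.

(a) The function $-\pi\cot\pi\omega$ preserves the upper half-plane and has modulus at most $\pi+1/\Im\omega$. Brouwer's theorem, applied to $\omega\mapsto u-\pi s\cot\pi\omega$, gives a solution with the first two bounds. Every solution satisfies
\begin{equation}\label{eq:im}
s\sum_{j\in\mathbb Z}|\omega-j|^{-2}=1-\Im u/\Im\omega<1 .
\end{equation}
For two solutions, $u-u'=(\omega-\omega')\big(1-s\sum_j(\omega-j)^{-1}(\omega'-j)^{-1}\big)$. By \eqref{eq:im}, the last factor has modulus at least $\Im u/(2\Im\omega)$. This gives uniqueness, the third bound, analyticity and continuity.

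Since $\ii y/\omega_s(\ii y)\to1$ as $y\to\infty$, the function $1/\omega_s$ is the Cauchy transform of a probability measure. Since $\omega_s(u-j)=\omega_s(u)-j$, we also have $\int\Im(u-t)^{-1}\bar\mu_s(dt)=\Im\pi\cot\pi\omega_s(u)$.

(b) We have $F_s'(\omega)=1-\kappa^2/\sin^2\pi\omega$. Near a real $\omega$ with $|\sin\pi\omega|>\kappa$, the local inverse of $F_s$ preserves the upper half-plane. It therefore continues $\omega_s$, and $\mu_s$ has no mass near $F_s(\omega)$. These points $F_s(\omega)$ fill the complement of the bands, because $F_s(\pi^{-1}\arcsin\kappa)=(1-g(\kappa))/2$.

Conversely, suppose that $\mu_s$ vanishes on an open interval. Then $1/\omega_s$ is real and strictly decreasing there. So all but at most one of its points have the form $F_s(\omega)$ with $\omega$ real. By \eqref{eq:im} and Fatou's lemma, $|\sin\pi\omega|\ge\kappa$. This is impossible if $\kappa\ge1$, or if the interval meets the interior of a band.

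(c) Let $\mathcal C$ be the boundary of the rectangle $|\Re\omega-j|\le\frac12$, $|\Im\omega|\le1$. On the vertical sides, $F_s(j\pm\frac12+\ii y)=j\pm\frac12+\ii(y-\pi s\tanh\pi y)$. On the horizontal sides, $|F_s(\omega)-\omega|<1$. Hence $F_s$ preserves the sign of the imaginary part on $\mathcal C$, and $F_s(\mathcal C)$ winds once around $\mathcal B_j$ and around no other band. Therefore
\[
\mu_s(\mathcal B_j)=\frac1{2\pi\ii}\oint_{\mathcal C}\Big(1-\frac{\pi^2s}{\sin^2\pi\omega}\Big)\frac{d\omega}{\omega}.
\]
The residue at $j$ is $1-\pi^2s/3$ for $j=0$, and $s/j^2$ otherwise.
\end{proof}

\section{Reduction to Finitely Many Degrees}
From now on we assume \eqref{eq:range}. We write $s=s_\ell$ and $\kappa=\kappa_\ell$ unless limits are being taken. Our small parameter is
\[
\eps=\frac1\ell+\frac{\ell^{d-1}}\nu\asymp\Delta(1+s).
\]
It satisfies $\eps\le n^{-c}$ and, because $d\ge3$,
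\begin{equation}\label{eq:d3}
1/(\nu\eps^2)\le\ell^{2-d}\le\eps .
\end{equation}

\paragraph{Matrix Bernstein inequality}
We use \cite[Theorem 1.6]{Tro12} in the following form. Let $Z_1,\dots,Z_{n'}$ be i.i.d.\ matrices of dimensions at most $n^C$, with $\|Z\|\le R$ and $\|\E ZZ^\top\|,\|\E Z^\top Z\|\le V$. Then w.o.p.
\begin{equation}\label{eq:bern}
\Big\|\frac1{n'}\sum_iZ_i-\E Z\Big\|\lesssim\log n\sqrt{V/n'}+R\log^2n/n' .
\end{equation}
For $Z=XY^\top$ we may take $V=\sup\|X\|^2\,\|\E YY^\top\|+\sup\|Y\|^2\,\|\E XX^\top\|$. For a vector $Z$ we may take $V=\E\|Z\|^2$.

\paragraph{The truncated model}
Let $b_k=\sqrt{\beta_k/\beta_\ell}$. Choose $L$ so that $\vartheta:=(\ell/L)^{\alpha-d+1}\asymp\log^{-10}n$. In particular $L\prec\ell$. Sums and direct sums over $k$ now run over $k\in\cD$ with $k\le L$, unless indicated otherwise.

Let $Y(x)$ be the column of all $Y_{k,j}(x)$, and let $\Psi(w)$ be the matrix with rows $\Psi_{k,j}(w)^\top$. Put $n_1=n$ and $n_2=m/2$. Stack the rows $Y(x_i)^\top/\sqrt{n_1}$ into $U_1$, and the blocks $\Psi(w_j)^\top/\sqrt{n_2}$ into $U_2$. In case (K), set $U_2=I$. Define
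\[
J=U_1\Big(\bigoplus_kb_kI\Big)U_2^\top,\qquad U=\begin{pmatrix}U_1&0\\0&U_2\end{pmatrix},\qquad
B=\bigoplus_kb_k\begin{pmatrix}0&I\\I&0\end{pmatrix},
\]
\[
\cJ=UBU^\top=\begin{pmatrix}0&J\\J^\top&0\end{pmatrix},\qquad \Sigma=U^\top U .
\]
Then $\E\Sigma=I$. The addition theorem and rotation invariance give
\begin{equation}\label{eq:add}
\sum_jY_{k,j}^2=N_k,\qquad
\sum_j\Psi_{k,j}\Psi_{k,j}^\top=\frac{N_k}{1+\Lambda_k}\Big(ww^\top+\frac{\Lambda_k}{d-1}(I-ww^\top)\Big).
\end{equation}
So for any positive weight $W=\bigoplus_kW_kI$, inequality \eqref{eq:bern} yields
\begin{equation}\label{eq:W}
\|W^{1/2}(\Sigma-I)W^{1/2}\|\prec\sqrt{\|W\|\tr W/\nu}+\tr W/\nu .
\end{equation}
In particular $\|\Sigma-I\|\prec\sqrt\eps$.

\begin{lemma}\label{lem:trunc}
W.o.p., the $i$th eigenvalues of $\bm G/\beta_\ell$ and $JJ^\top$ differ by $o(\eps)$ whenever either lies in $[3/4,2]$. For $|\lambda-1|\lesssim\eps\lesssim\Im\lambda$, their resolvents at $\lambda$ differ by $o(1/\eps)$ in norm.
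\end{lemma}

\begin{proof}
We begin with a deterministic fact. Let $X$ and $R$ be symmetric, and let $\Pi$ be the spectral projector of $X$ on $[\frac12,\infty)$. Suppose that
\begin{equation}\label{eq:pert}
\|R\|=o(1),\qquad\|\Pi R\Pi\|+\|R\Pi\|^2\le\zeta=o(\eps).
\end{equation}
Then $\pm R\preceq11\zeta\Pi+\frac18(I-\Pi)$, and the right side commutes with $X$. By min--max, the $i$th eigenvalues of $X$ and $X+R$ differ by at most $11\zeta$ if either is at least $3/4$. Block inversion with respect to $\Pi$ shows that their resolvents differ by $O(1+\zeta/|\Im z|^2)$ when $|z-1|\le\frac14$. So it suffices to verify \eqref{eq:pert}, with $X=JJ^\top$ in case (K) and $X=\cJ$ in case (H).

Let $A=\bigoplus_k\min(b_k,1)I$ and $p=\ell^{d-1}$. Then $\tr A^2\lesssim p$ and $p/\nu\le\eps$. For $X=\cJ$, a unit vector in the range of $\Pi$ equals $\cJ v=U\psi$, where $\|v\|\le2$ and $\psi=BU^\top v$. Both $\|\psi\|$ and $\|B^{-1}\psi\|$ are $O(1)$, so $\|A^{-1}\psi\|=O(1)$. We may therefore replace $\Pi$ by $UA$ in \eqref{eq:pert}. In the same way we may replace it by $U_1A$ in case (K).

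The discarded degrees satisfy $\max_{k>L}b_k^2\lesssim\vartheta$ and $\sum_{k>L}N_kb_k^2\lesssim\vartheta p$. We shall apply \eqref{eq:bern} in the infinite-dimensional space that they span. This is legitimate because the degrees above $n^C$ contribute a deterministically negligible amount.

\emph{Case (K).} Here $R=VV^\top$, where $V$ has rows $n^{-1/2}(b_kY_{k,j}(x_i))_{k>L,\,j}$. By \eqref{eq:bern}, $\|V\|^2\lesssim\vartheta$ and $\|V^\top U_1A\|^2\lesssim\vartheta\eps\log^2n$. This gives \eqref{eq:pert}.

\emph{Case (H).} Let the row vector $\cR(x,w)$ be the part of \eqref{eq:features} with $k>L$, divided by $\sqrt{\beta_\ell}$. Then $\bm H/\beta_\ell=(J+R_0)(J+R_0)^\top$, where $R_0$ has blocks $\cR(x_i,w_j)/\sqrt{n_1n_2}$. We take $R=\big(\begin{smallmatrix}0&R_0\\R_0^\top&0\end{smallmatrix}\big)$.

In either variable, $\cR$ is orthogonal to the retained features and has squared $L^2$ norm $O(\vartheta p)$. By rotation invariance, this holds for every value of the other variable. Moreover,
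\[
\sup\|\cR\|\le\beta_\ell^{-1/2}+\sum_{k\le L}b_kN_k\prec p .
\]
Put $\mathsf F(x)=n_2^{-1}\sum_j\cR(x,w_j)\Psi(w_j)^\top A$, and let $\|\mathsf F\|$ be its norm as a map into $L^2(\rho)$. Apply \eqref{eq:bern} over the weights. It shows that the row $(\cR(x,w_j)/\sqrt{n_2})_j$, as a map into $L^2(\rho)$, has squared norm $O(\vartheta)$. It also shows that, for each fixed $x$,
\[
\|\mathsf F\|^2\lesssim\vartheta\eps\log^2n,\qquad
\|\mathsf F(x)\|^2\lesssim\vartheta p\eps\log^2n,\qquad
\frac1{n_2}\sum_j\|\cR(x,w_j)\|^2\lesssim\vartheta p .
\]
By Fubini's theorem, w.o.p.\ the last two bounds hold outside a set of $x$ of measure $O(n^{-\infty})$. We may discard that set, since all functions involved are polynomially bounded.

Now condition on the weights and apply \eqref{eq:bern} over the inputs. The matrix $R_0U_2A$ has rows $\mathsf F(x_i)/\sqrt{n_1}$. The matrix $AU_1^\top R_0U_2A=n_1^{-1}\sum_iAY(x_i)\mathsf F(x_i)$ is centered. We get
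\[
\|R_0\|^2\lesssim\vartheta,\qquad\|R_0U_2A\|^2\lesssim\vartheta\eps\log^2n,\qquad\|AU_1^\top R_0U_2A\|\lesssim\sqrt\vartheta\,\eps\log^2n .
\]
Exchanging inputs and weights gives the second bound for $R_0^\top U_1A$. This proves \eqref{eq:pert}.
\end{proof}

\section{Proof of Theorem \ref{thm:law}}\label{app:law}
We first bound a weighted resolvent of the truncated model. We then show that it concentrates, and identify its mean. For later use, note that all estimates for the truncated model hold uniformly over $n_1,n_2\in[n^c,n^C]$, provided that $\eps\le n^{-c}$.

\subsection{A weighted resolvent}
Index inputs and weights together by $i$. Inputs have type $a=1$ and weights have type $a=2$. In a formula involving $i$, the letter $a$ denotes its type. Put
\begin{align*}
\ph_i&=n_1^{-1/2}\binom{Y(x_i)}{0},&\Pi_i&=1,&\nu_1&=n_1&&\text{for inputs},\\
\ph_i&=n_2^{-1/2}\binom{0}{\Psi(w_i)},&\Pi_i&=I-w_iw_i^\top,&\nu_2&=(d-1)n_2&&\text{for weights}.
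\end{align*}
In case (K) there are no points of type 2, and $\nu_2=\infty$. Let $P_1,P_2$ be the projectors onto the two halves of the space. In both cases,
\[
\frac1\nu=\frac1{\nu_1}+\frac1{\nu_2},\qquad\Sigma-I=\sum_i(\ph_i\ph_i^\top-P_a/n_a),
\]
and the summands are independent and centered. Define
\[
Q=\bigoplus_kQ_kI,\qquad Q_k=1+\frac1{|b_k-1|+\eps},\qquad\|X\|_\pm=\|Q^{\pm1/2}XQ^{\pm1/2}\| .
\]
Regularity gives $|b_k-1|\gtrsim\min(1,|k-\ell|/\ell)$. Together with \eqref{eq:add} and \eqref{eq:W}, this implies
\begin{equation}\label{eq:Q}
\|Q\|\le\frac2\eps,\qquad\sum_kQ_k\prec\ell,\qquad\tr Q\prec\ell^{d-1},\qquad\|Q^{1/2}\ph_i\|^2\prec\eps,\qquad\|\Sigma-I\|_+\prec1 .
\end{equation}
Let $\Upsilon=\sum_i\ph_i(I-\Pi_i)\ph_i^\top$ be the radial part of $\Sigma$. The empirical Gram matrix of the $Y_{k,j}$ at the weights has norm at most 2 w.o.p. Hence $\Upsilon\preceq2\bigoplus_k(1+\Lambda_k)^{-1}I$, and so $\|\Upsilon\|_+\prec1$.

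By Schur's lemma, a matrix $X$ that commutes with the orthogonal group has the form $\bigoplus_kX_k\otimes I_{N_k}$, with $2\times2$ blocks $X_k$. We have $\sum_kN_kQ_k/(1+\Lambda_k)\prec\ell^{d-2}$. So for such $X$, \eqref{eq:add} gives
\begin{equation}\label{eq:inv}
\ph_i^\top X\ph_i=\frac{\tr P_aX}{\nu_a}\,\Pi_i+O_\prec(\eps^2\|X\|_-).
\end{equation}

Let $(\sigma_r,e_r)$ be the orthonormal eigenpairs of $\cJ$. Put $\psi_r=BU^\top e_r$, so that $U\psi_r=\sigma_re_r$. Our main object is $T=T(z)=(zB^{-1}-\Sigma)^{-1}$. The Woodbury formula gives
\begin{equation}\label{eq:T}
zT=B+\sum_r\frac{\psi_r\psi_r^\top}{z-\sigma_r},\qquad z(z-\cJ)^{-1}=I+UTU^\top .
\end{equation}
Let $T^{(i)}$ be the same matrix with $\ph_i\ph_i^\top$ removed from $\Sigma$. For a set $S$ of indices, let
\[
D_S=\sum_{r\in S}\frac{\psi_r\psi_r^\top}{z(z-\sigma_r)}.
\]

\begin{lemma}\label{lem:apriori}
Uniformly over $|z-1|\le C\eps$ and $S\subseteq\{r:|\sigma_r-1|\le C\eps\}$,
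\[
\Big\|\sum_{r\in S}\psi_r\psi_r^\top\Big\|_-\prec\eps,\qquad\|T-D_S\|_-\prec1+\frac{\eps}{\min_{r\notin S}|z-\sigma_r|}.
\]
The same bounds hold with one point removed.
\end{lemma}

\begin{proof}
Let $\eta_0=n^c\eps$ with $c$ arbitrarily small, and let $z_0=1+\ii\eta_0$. Define $Q'\preceq Q$ by using $\eta_0$ in place of $\eps$. The matrix $(z_0B^{-1}-I)^{-1}$ is normal, with eigenvalues $\pm b_k/(z_0\mp b_k)=O(Q_k')$. By \eqref{eq:W}, $\|Q'^{1/2}(\Sigma-I)Q'^{1/2}\|\prec n^{-c/2}$, and removing a point changes this norm by $O_\prec(\eps)$. A Neumann series gives $\|T(z_0)\|_-\lesssim1$ w.o.p. Taking the imaginary part of \eqref{eq:T}, we find
\begin{equation}\label{eq:poisson}
\sum_r\frac{\eta_0}{|z_0-\sigma_r|^2}\,\psi_r\psi_r^\top\preceq CQ .
\end{equation}
This proves the first bound. Next, $z(T-D_S)-z_0T(z_0)$ is a linear combination of the $\psi_r\psi_r^\top$. Its $r$th coefficient has modulus at most
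\[
\frac{2\eta_0}{|z_0-\sigma_r|^2}\Big(1+\frac{2\eta_0}{\min_{r'\notin S}|z-\sigma_{r'}|}\Big).
\]
The second bound follows from \eqref{eq:poisson} and Cauchy--Schwarz.
\end{proof}

\subsection{The deterministic approximation}
Write $z=1+\Delta u/2$ and $\sigma_r=1+\Delta\tau_r/2$. For $\theta=\theta_1P_1+\theta_2P_2$, define $M[\theta]$ and $\omega[\theta]$ by
\[
M[\theta]=(zB^{-1}-I-\theta)^{-1},\qquad 1+\Delta\omega[\theta]=\frac{z^2}{(1+\theta_1)(1+\theta_2)} .
\]
The $2\times2$ blocks of $M[\theta]$ are
\begin{equation}\label{eq:block}
\frac{1}{(1+\theta_1)(1+\theta_2)(1+\Delta\omega[\theta]-b_k^2)}
\begin{pmatrix}b_k^2(1+\theta_2)&zb_k\\zb_k&b_k^2(1+\theta_1)\end{pmatrix}.
\end{equation}
We shall always have $|z-1|+\|\theta\|\prec\eps$. Then $|\omega[\theta]|\prec1+s$ and
\begin{equation}\label{eq:omega}
\omega[\theta]=u-(\theta_1+\theta_2)/\Delta+O_\prec(\eps(1+s)).
\end{equation}
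Define the real number
\[
\xi_\ell=\frac{\Delta}{N_\ell}\sum_{k\ne\ell}\frac{N_kb_k^2}{1-b_k^2}.
\]

\begin{lemma}\label{lem:sum}
We have $\xi_\ell\to\xi$. Suppose that $\omega=\omega[\theta]$ satisfies $1+s\prec\operatorname{dist}(\omega,\mathbb Z)$. Then $\|M[\theta]\|_-\prec1$ and
\[
\tr P_aM[\theta]=\frac{N_\ell}\Delta\big(\pi\cot\pi\omega+\xi_\ell+O_\prec(\sqrt\eps)\big).
\]
If also $s\le1$, then $\tr P_aM[\theta]^2=2N_\ell\Delta^{-2}\big(\pi^2/\sin^2\pi\omega+O_\prec(\sqrt\eps)\big)$.
\end{lemma}

\begin{proof}
For $k=\ell-qj$ with $|k-\ell|\le\ell/2$, write $b_k^2=1+\Delta j'$. By \eqref{eq:reg}, both $j'/j$ and $N_kb_k^2/N_\ell$ are $1+O(|j|/\ell)$ and are bounded away from zero. So the $j$th term of $\xi_\ell$ is $-1/j+O(1/\ell)$, and the singular parts cancel between $j$ and $-j$. Away from $k=\ell$ we have a Riemann sum. Hence
\[
\xi_\ell\to\alpha\ \mathrm{p.v.}\!\int_0^\infty\frac{t^{d-2}}{t^\alpha-1}\,dt=\xi .
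\]

Call $k$ \emph{near} if $|j|\le\ell\sqrt\eps$, and \emph{far} otherwise. The hypothesis gives $1+s+|j|\prec|\omega-j|$. For near $k$ it follows that $(\omega-j')/(\omega-j)=1+O_\prec(\sqrt\eps)$. For far $k$ we have $|1-b_k^2|\gtrsim\sqrt\eps\gg|\Delta\omega|$. In both cases \eqref{eq:block} is $O_\prec(Q_k)$, which proves the norm bound.

By \eqref{eq:block},
\[
(1+\theta_a)\tr P_aM[\theta]=\frac{N_\ell}{\Delta}\Big(\frac1\omega+\xi_\ell\Big)-\sum_{k\ne\ell}\frac{N_kb_k^2\,\Delta\omega}{(1+\Delta\omega-b_k^2)(1-b_k^2)} .
\]
A near term contributes $\frac{N_\ell}\Delta\frac{\omega}{j(\omega-j)}(1+O_\prec(\sqrt\eps))$. The far terms total $O_\prec(\eps\sum_{\rm far}N_kQ_k^2)$, and $\sum_{\rm far}N_kQ_k^2\prec\eps^{-1/2}\ell^{d-1}$. Now use the series $\pi\cot\pi\omega=\frac1\omega+\sum_{j\ne0}\frac\omega{j(\omega-j)}$. Its absolute sum is $O_\prec(1)$, and its far tail is $O_\prec(\sqrt\eps)$. This proves the first trace formula.

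For near $k$, the diagonal entries of the square of \eqref{eq:block} are $2\Delta^{-2}(\omega-j)^{-2}(1+O_\prec(\sqrt\eps))$. The far blocks contribute $O_\prec(\eps^{-1/2}\ell^{d-1})$. When $s\le1$ we have $\eps\asymp1/\ell$, and the second formula follows.
\end{proof}

From now on, set
\begin{equation}\label{eq:M}
\omega=\omega_s(u-s\xi_\ell),\qquad\theta_a=\frac{\nu}{\nu_a}\Delta(u-\omega),\qquad M=M[\theta],
\end{equation}
extended to $\Im u<0$ by conjugation. By \eqref{eq:omega}, $\omega[\theta]=\omega+O_\prec(\eps(1+s))$.

\subsection{Concentration and the self-consistent equation}
For a matrix $X$, let $h_i(X)=\ph_i^\top X\ph_i$ and
\[
\cS(X)=\sum_i(\ph_i\ph_i^\top-P_a/n_a)\,X\ph_i\,(I+h_i(X))^{-1}\ph_i^\top .
\]
We have $T-T^{(i)}=T\ph_i(I+h_i(T))^{-1}\ph_i^\top T$, and $T^{(i)}$ is independent of $\ph_i$. This gives the exact identity
\begin{equation}\label{eq:exact}
(zB^{-1}-I)\,\E T=I+\E[(\Sigma-I)T]=I+\E[\cS(T)T],\qquad z\notin\mathbb R .
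\end{equation}
By \eqref{eq:T}, the matrices $T$, $T^{(i)}$ and $(I+h_i(T))^{-1}=I-h_i(T^{(i)})$ are bounded by a power of $n$ when $|\Im z|\ge n^{-C}$. So $\prec$ bounds pass to expectations. A net argument also makes them simultaneous in $z$.

\begin{lemma}\label{lem:S}
Let $\theta'=\theta'_1P_1+\theta'_2P_2$ satisfy $\|\theta'\|\prec\eps$, with $\theta'_2=0$ in case (K). Suppose that $\|X\|_-\prec1$ and $h_i(X)=\theta'_a\Pi_i+O_\prec(\eps^{5/4})$ for all $i$. Then $\|\cS(X)-\theta'\|_+\prec\eps^{1/4}$.
\end{lemma}

\begin{proof}
Use the bound $\|\sum_i\ph_iC_i\ph_i^\top\|\le\|\Sigma\|\max_i\|C_i\|$. The terms of $\cS(X)$ containing $P_a/n_a$ have total norm $O_\prec(1/(\nu\eps))=O_\prec(\eps^2)$, by \eqref{eq:d3}. The other terms sum to $\theta'\Sigma-\theta'_2\Upsilon+O_\prec(\eps^{5/4})$. Now apply \eqref{eq:Q} and $\|\Upsilon\|_+\prec1$.
\end{proof}

\begin{proposition}\label{prop:local}
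Let $|u|\le C(1+s)$ and $|\Im u|\ge(1+s)/\log^3n$. Let $v,v'$ be vectors that are deterministic or depend on a single point $i$. Then
\[
v^\top(T-M)v'\prec\eps^{1/4}\|Q^{1/2}v\|\,\|Q^{1/2}v'\|,\qquad h_i(T)=\theta_a\Pi_i+O_\prec(\eps^{5/4}).
\]
\end{proposition}

\begin{proof}
We may assume $\Im u>0$. Lemma \ref{lem:apriori} gives $\|T\|_-,\|T^{(i)}\|_-\prec1$.

\emph{Concentration.} Sogge's theorem \cite{Sog86} states that $\|f\|_{L^p}\lesssim(1+k)^{(d-2)/2-(d-1)/p}\|f\|_{L^2}$ for $f\in\cH_k$ and $p\ge2d/(d-2)$. We take $p=6$. The bound also holds on the span of $(\Psi_{k,j})_j$, whose coordinates lie in $\cH_{k-1}\oplus\cH_{k+1}$.

For a unit vector $\mathsf c$, regard $f=\sqrt{n_a}\,\ph_i^\top Q^{1/2}\mathsf c$ as a function of the point $i$. Then $\|f\|_{L^2}\lesssim\eps^{-1/2}$. Cauchy--Schwarz over the degrees gives $\|f\|_{L^6}\lesssim L^{(2d-5)/6}(\sum_kQ_k)^{1/2}\prec\ell^{(d-1)/3}$. Consequently
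\begin{equation}\label{eq:L4}
\|f\|_{L^4}^4\le\|f\|_{L^2}\|f\|_{L^6}^3\prec\eps^{-1/2}\ell^{d-1}.
\end{equation}
Let $v,v'$ be deterministic with $\|Q^{1/2}v\|=\|Q^{1/2}v'\|=1$, and put $Z_i=v^\top(T-T^{(i)})v'$. The formula
\[
T-T^{(i)}=T^{(i)}\ph_i(I-h_i(T^{(i)}))^{-1}\ph_i^\top T^{(i)}
\]
gives $|Z_i|\le\|T-T^{(i)}\|_-\prec\eps$. With \eqref{eq:L4}, it also gives $\E_i|Z_i|^2\prec n_a^{-2}\eps^{-1/2}\ell^{d-1}$, where $\E_i$ averages over the point $i$ only. These last bounds sum to $O_\prec(\sqrt\eps)$.

Reveal the points one at a time. For every $p\ge2$, the Burkholder--Rosenthal inequality \cite{Bur73} bounds the $L^p$ norm of $v^\top(T-\E T)v'$ by
\[
C_p\Big(\sum_i\big\|\E_i|Z_i|^2\big\|_{L^{p/2}}\Big)^{1/2}+C_p\Big(\sum_i\E|Z_i|^p\Big)^{1/p}.
\]
Hence $v^\top(T-\E T)v'\prec\eps^{1/4}$. If the vectors depend on the point $i$, replace $T$ by $T^{(i)}$ and condition on that point.

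\emph{The mean.} The matrix $\E T$ commutes with the orthogonal group. Put $\bar\theta_a=\tr(P_a\E T)/\nu_a$, which is $O_\prec(\eps)$. Concentration and \eqref{eq:inv} give $h_i(T)=\bar\theta_a\Pi_i+O_\prec(\eps^{5/4})$. By \eqref{eq:exact} and Lemma \ref{lem:S},
\[
Q^{1/2}(zB^{-1}-I-\bar\theta)Q^{1/2}\cdot Q^{-1/2}(\E T)Q^{-1/2}=I+O_\prec(\eps^{1/4}).
\]
So $M[\bar\theta]$ exists and $\|\E T-M[\bar\theta]\|_-\prec\eps^{1/4}$.

By \eqref{eq:T}, $\Im(z\bar\theta_a)\le0$, so $\Im\bar\theta_a\le O_\prec(\eps^2)$. Then \eqref{eq:omega} shows that $\bar\omega=\omega[\bar\theta]$ satisfies $\Im\bar\omega\ge\Im u/2$. Lemma \ref{lem:sum} now applies and gives
\[
\bar\theta_a=\frac\nu{\nu_a}\,\Delta s\,\big(\pi\cot\pi\bar\omega+\xi_\ell+O_\prec(\eps^{1/4})\big).
\]
Inserting this into \eqref{eq:omega} yields $F_s(\bar\omega)=u-s\xi_\ell+O_\prec((1+s)\eps^{1/4})$. By Lemma \ref{lem:limit}(a), $\bar\omega-\omega\prec(1+s)\eps^{1/4}$. Thus
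\[
\bar\theta_a=\frac\nu{\nu_a}\Delta(u-\bar\omega)+O_\prec(\eps^{5/4})=\theta_a+O_\prec(\eps^{5/4}).
\]
The resolvent identity gives $\|M[\bar\theta]-M\|_-\prec\eps^{1/4}$, which completes the proof.
\end{proof}

\subsection{Finishing the proof of Theorem \ref{thm:law}}
Let $\Im u\asymp|u|\asymp1+s$. Let $v$ be the coefficient vector of $f^*$, placed in the first half of the space. Then $Uv=(\bm y/\sqrt n,0)$ and $\sum_ip_i=v^\top\Sigma v\to1$. By \eqref{eq:Q}, $\|Q^{1/2}v\|\asymp\eps^{-1/2}$ and $\|Q^{1/2}(\Sigma-I)v\|\prec\eps^{1/2}$. So \eqref{eq:T}, Proposition \ref{prop:local} and \eqref{eq:block} give
\[
\frac{z^2}{n}\,\bm y^\top(z^2-JJ^\top)^{-1}\bm y=v^\top\Sigma v+v^\top\Sigma T\Sigma v=\frac1{\Delta\omega}+O_\prec(\eps^{-3/4}).
\]
Since $z^2=1+\Delta u+O(\eps^2)$, Lemma \ref{lem:trunc} implies that w.o.p.
\[
\sum_i\frac{p_i}{u-t_i}=\frac1{\omega_s(u-s\xi_\ell)}+o\Big(\frac1{1+s}\Big).
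\]
This proves the second limit in (a). For (b), take $u=s\xi+\pi su'$ with $u'$ fixed. Then $\cot\pi\omega\to-\ii$, so $\pi s/\omega\to1/(u'+\ii)$. This is the Cauchy transform of the standard Cauchy law.

For the first limit in (a), Proposition \ref{prop:local} gives $\tr(T-M)\prec\eps^{1/4}\ell^{d-1}$. With \eqref{eq:T} and Lemma \ref{lem:sum}, we obtain
\[
\frac1{N_\ell}\sum_r\frac{\|\psi_r\|^2}{u-\tau_r}=\pi\cot\pi\omega+\xi_\ell+O_\prec(\eps^{1/4}).
\]
The imaginary parts are Poisson integrals of positive measures, so these measures converge vaguely. For bounded $\tau_r$ we have $\|\psi_r\|^2\to1$, because $\psi_r^\top\Sigma\psi_r=\sigma_r^2$. Lemma \ref{lem:trunc} allows us to replace $\tau_r$ by $t_r$. \qed

\medskip
The proof shows more than convergence in probability. For each test function and each fixed tolerance, the stated approximations hold w.o.p.

\section{Proofs of Theorems \ref{thm:gap} and \ref{thm:overlap}}\label{app:gap}
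Theorem \ref{thm:law} still allows $o(N_\ell)$ eigenvalues in a gap. We show that there are none, and then count the eigenvalues above the gap. Fix $c_0>0$ and assume $g(\kappa)\ge4c_0$, so that $\eps\asymp\Delta$. Let
\[
I(c_0)=\{E\in\mathbb R:|E-s\xi_\ell+\tfrac12|\le g(\kappa)/2-c_0\}.
\]

\subsection{Excluding outliers}

\begin{lemma}\label{lem:empty}
W.o.p., no $\tau_r$ lies in $I(c_0)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:limit}(b) and compactness, the functions \eqref{eq:M} are analytic on a complex neighborhood of $I(c_0/2)$ of fixed radius. On it, $\operatorname{dist}(\omega,\mathbb Z)\gtrsim1$, and $\chi:=\kappa^2/\sin^2\pi\omega$ satisfies $|1-\chi|\gtrsim1$.

Let $E\in I(c_0/2)$. Put $\varrho=1/\log n$ and $\Phi(u)=\exp(-(u-E)^2/\varrho^4)$. Consider the positively oriented rectangle $|\Re u-E|\le\varrho$, $|\Im u|\le\varrho^2$, and let $\Gamma$ consist of its horizontal sides. Define $\cI[\Xi]=\frac1{2\pi\ii}\int_\Gamma\Phi\,\Xi\,du$. We have $|\Phi|\le e$ on $\Gamma$ and $|\Phi|\le e^{1-\log^2n}$ on the vertical sides. Therefore:
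\begin{enumerate}
\item[(i)] $|\cI[\Xi]|\lesssim\sup_\Gamma|\Xi|$;
\item[(ii)] $\cI[\Xi]=O(n^{-\infty})$ if $\Xi$ is analytic and polynomially bounded on the rectangle;
\item[(iii)] $\cI[(u-t)^{-1}]=\Phi(t)+O(n^{-\infty})$ for every real $t$, as one sees by extending $\Gamma$ to two full lines.
\end{enumerate}
Let $S=\{r:|\tau_r-E|\le2\varrho\}$ and $D=D_S$.

\emph{Step 1: the eigenvectors in $S$ are small at every sample point.} On $\Gamma$ we have $zh_i(T)=z\theta_a\Pi_i+O_\prec(\eps^{5/4})$, and $\theta_a$ is analytic on the rectangle. Take the trace, use \eqref{eq:T} and apply $\cI$. This gives $\sum_r\Phi(\tau_r)\|\ph_i^\top\psi_r\|^2\prec\eps^{9/4}$. Summing over $O(\log n)$ nearby values of $E$, we get
\[
\sum_{r\in S}\|\ph_i^\top\psi_r\|^2\prec\eps^{9/4}.
\]
By Lemma \ref{lem:apriori}, also $\sum_{r\in S}\|\psi_r^\top M\ph_i\|^2\prec\eps\|Q^{1/2}M\ph_i\|^2\prec1$. On $\Gamma$ we have $|z-\sigma_r|^{-1}\prec1/\eps$. It follows that $\|D\|_-\prec1$, $h_i(D)\prec\eps^{5/4}$ and $h_i(DM)\prec\eps^{1/8}$.

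Proposition \ref{prop:local} gives $h_i(TM)=h_i(M^2)+O_\prec(\eps^{1/4})$, and \eqref{eq:inv} with Lemma \ref{lem:sum} evaluates $h_i(M^2)$. So on $\Gamma$, every $X=T-tD$ with $0\le t\le1$ satisfies
\begin{equation}\label{eq:X}
\|X\|_-\prec1,\qquad h_i(X)=\theta_a\Pi_i+O_\prec(\eps^{5/4}),\qquad h_i(XM)=\frac{2\nu}{\nu_a}\chi\,\Pi_i+O_\prec(\eps^{1/8}).
\end{equation}

\emph{Step 2: differentiating the exact identity.} Define
\[
\cF(X)=\tr\big[X-M-M(\cS(X)-\theta)X\big].
\]
By \eqref{eq:exact}, $\E\cF(T)=0$ on $\Gamma$. Let $\psi=\psi_r$ with $r\in S$, and let $\partial$ denote the derivative in the direction $\psi\psi^\top$. We claim that, under \eqref{eq:X},
\begin{equation}\label{eq:deriv}
\partial\cF(X)=\|\psi\|^2-\psi^\top M(\cS(X)-\theta)\psi-\tr[XM\,\partial\cS]=1-\chi+O_\prec(\eps^{1/8}).
\end{equation}
First, $\|\psi\|^2=1+O_\prec(\sqrt\eps)$. Lemma \ref{lem:apriori} gives $\|Q^{-1/2}\psi\|\prec\eps^{1/2}$, while $\|Q^{1/2}\psi\|\lesssim\eps^{-1/2}$. So the second term is $O_\prec(\eps^{1/4})$ by Lemma \ref{lem:S}. The same bounds give $\psi^\top\Upsilon\psi\prec\eps$.

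For the third term, abbreviate $C_i=(I+h_i(X))^{-1}=I+O_\prec(\eps)$. Let $V_a=\sum\ph_iC_i\ph_i^\top$, summed over the points of type $a$. Summing over the types that are present, we have
\[
\cS(X)=\sum_a(P_a\Sigma-V_a-n_a^{-1}P_aXV_a).
\]
Hence
\[
\tr[XM\partial\cS]=-\sum_a\Big(\tr[XM\,\partial V_a]+\frac{\tr[XMP_aX\,\partial V_a]+\psi^\top V_aXMP_a\psi}{n_a}\Big).
\]
For any matrix $Z$,
\[
-\tr[Z\,\partial V_a]=\sum_{i\text{ of type }a}\psi^\top\ph_i\,C_i\,h_i(Z)\,C_i\,\ph_i^\top\psi .
\]
We have $h_i(XMP_aX)\prec1/\eps$ and $\|XM\|\prec\eps^{-2}$. So the fraction is $O_\prec(1/(\nu\eps^2))=O_\prec(\eps)$.

The two halves of $e_r$ have equal norm, because $\sigma_r\ne0$. Thus $\psi^\top P_a\Sigma\psi=\sigma_r^2/2$. With \eqref{eq:X} and the bound on $\psi^\top\Upsilon\psi$, this gives $-\tr[XM\partial V_a]=\chi\nu/\nu_a+O_\prec(\eps^{1/8})$. Summing over $a$ proves \eqref{eq:deriv}.

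\emph{Step 3: iteration.} Integrate \eqref{eq:deriv} along the segment from $T-D$ to $T$. On $\Gamma$ we obtain
\[
\frac{z\Delta}{2(1-\chi)}\big(\cF(T)-\cF(T-D)\big)=\sum_{r\in S}\frac{1+O_\prec(\eps^{1/8})}{u-\tau_r}.
\]
By Lemma \ref{lem:apriori}, $\|T-D\|_-\prec1$ on the whole rectangle. So w.o.p.\ all the matrices $I+h_i(T-D)$ are invertible there, and $\cF(T-D)$ is analytic and polynomially bounded.

Apply $\cI$ and take expectations. The term $\cF(T)$ vanishes exactly, and the term $\cF(T-D)$ is negligible by (ii). By (i) and (iii),
\[
\E\sum_{r\in S}\Phi(\tau_r)\le n^{-c}\,\E|S|+O(n^{-\infty}).
\]
Let $\mathcal N(E)=\E\,\#\{r:|\tau_r-E|\le\varrho^2\}$. After decreasing $c$, we have shown that
\[
\mathcal N(E)\le n^{-c}\sup_{|E'-E|\le2\varrho}\mathcal N(E')+O(n^{-\infty}).
\]
Trivially $\mathcal N\le n^C$. Since $\varrho\to0$, any fixed number of iterations that start in $I(c_0)$ stay in $I(c_0/2)$. Hence $\mathcal N=O(n^{-\infty})$ on $I(c_0)$. Markov's inequality and a covering of $I(c_0)$ finish the proof.
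\end{proof}

\subsection{Counting the eigenvalues above a gap}

\begin{lemma}\label{lem:count}
W.o.p., exactly $m_\ell$ of the $\tau_r$ lie above $I(c_0)$.
\end{lemma}

\begin{proof}
Keep $\ell$ and $L$ fixed. Add independent points one at a time, until each sample size is at least $\ell^{d+1}$. Along this path $s$ decreases and $\eps\asymp1/\ell$, so the norms $\|\cdot\|_\pm$ change only by bounded factors.

At each stage, let $z_*=1+\frac\Delta2(s\xi_\ell-\frac12)$ be the center of the gap. Lemmas \ref{lem:empty} and \ref{lem:apriori} give $\|T(z_*)\|_-\prec1$ at all stages simultaneously. One step changes $\Sigma$ by $O_\prec(\eps)$ in $\|\cdot\|_+$. It changes $z_*$ by $O(\Delta/\nu)$, and $\|B^{-1}\|_+\prec\ell$. Therefore $z_*B^{-1}-\Sigma$ stays invertible along the straight line between consecutive pairs $(z_*,\Sigma)$.

At the last stage, \eqref{eq:W} gives $\|\Sigma-I\|_+\prec\ell^{-1/2}$. So we can also deform $\Sigma$ to $I$ without losing invertibility.

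It follows that no eigenvalue of $\Sigma^{1/2}B\Sigma^{1/2}$ ever crosses $z_*$. Initially, this matrix has the same nonzero eigenvalues as $\cJ$. At the end it equals $B$, and $z_*=1-\Delta/4+o(\Delta)$ lies between $b_{\ell+q}$ and $b_\ell$. The count is therefore $m_\ell$.
\end{proof}

\subsection{Finishing the proofs}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
By \cite[Theorem 2]{SY19} in case (H), and \cite[Proposition 10]{RBV10} in case (K), w.o.p.\ every $\tilde\lambda_i$ is within $O(\nu^{-1/2}\log n)$ of the $i$th population eigenvalue. Since $\beta_\ell-\beta_{\ell+q}\asymp\ell^{-\alpha-1}$, this settles all $\ell\le\nu^{1/(2\alpha+3)}$.

The remaining degrees satisfy \eqref{eq:range} for a small $\gamma$. By a union bound and passage to subsequences, it suffices to prove the claim w.o.p.\ along a sequence with $\kappa_\ell\to\kappa<\infty$. Let $s=\kappa^2/\pi^2$.

Suppose that $\kappa<1$. Lemmas \ref{lem:trunc}, \ref{lem:empty} and \ref{lem:count} place $t_{m_\ell}$ above $I(2c_0)$ and $t_{m_\ell+1}$ below it. By Theorem \ref{thm:law}(a) and Lemma \ref{lem:limit}(b), there are eigenvalues within $c_0$ of both edges $s\xi-\frac12\pm g(\kappa)/2$. Hence $t_{m_\ell}-t_{m_\ell+1}=g(\kappa)+O(c_0)$. The claim follows, because $c_0$ is arbitrary and $\beta_\ell-\beta_{\ell+q}=(1+o(1))\Delta\beta_\ell$.

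Suppose that $\kappa\ge1$. Since $\Sigma=I+o(1)$, min--max and Lemma \ref{lem:trunc} give $\tilde\lambda_{m_\ell}=(1+o(1))\beta_\ell$. So $\tilde\lambda_{m_\ell}$ lies within one step of $\beta_{\ell'}$, for some $\ell'$ in a deterministic range $(1+o(1))\ell$. Throughout this range $\kappa_{\ell'}\to\kappa$, and $\bar\mu_s$ has full support. Apply Theorem \ref{thm:law}(a) to each $\ell'$ and take a union bound. W.o.p., every interval of length $c\Delta\beta_\ell$ within two steps of any such $\beta_{\ell'}$ contains an eigenvalue. Hence $\tilde\lambda_{m_\ell}-\tilde\lambda_{m_\ell+1}\le c\Delta\beta_\ell$, with $c$ arbitrarily small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:overlap}]
We have $\beta_k/\beta_\ell=1-j\Delta+O(\Delta^2)$. Apply Lemmas \ref{lem:trunc}, \ref{lem:empty} and \ref{lem:count} at the degrees $k$ and $k-q$. They show that w.o.p.\ $m_{k-q}<i\le m_k$ holds exactly when $|t_i-s\xi+j|<\frac12$, where $s=\kappa^2/\pi^2$. By Theorem \ref{thm:law}(a), the sum of the corresponding $p_i$ tends to $\mu_s(\mathcal B_{-j})$. Lemma \ref{lem:limit}(c) gives its value.
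\end{proof}

\end{document}
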